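# ON LARGE DEVIATIONS OF SYMMETRIC ALLOCATION RULES: A LOWER BOUND THAT IS SHARP FOR TWO DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\overline X_n$ be the mean of $n$ outcomes drawn adaptively from $r$ populations with densities $f_1,\dots,f_r$ and Cramér rate functions $I_1,\dots,I_r$. Assume that the moment generating functions are everywhere finite and that $f_0=(f_1\cdots f_r)^{1/r}$ has positive integral, and let $I_0$ be the Cramér transform of $f_0$. We show that every allocation rule that is invariant under relabeling of the populations obeys a large deviations lower bound whose rate function is the convex hull of $\min\{I_0,\max_k I_k\}$. This rate function is within a factor $r$ of the best possible one. It is the best possible when the populations have at most two distinct distributions, and in particular when $r=2$. In a natural exponential family it equals $\frac1r\sum_k I_k$, and it is the best possible if and only if at most two of the distributions are distinct.

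**1. INTRODUCTION.** Suppose that in each period one outcome is drawn from one of $r\ge2$ populations $E_1,\dots,E_r$, where the outcomes of $E_k$ are i.i.d. with distribution $F_k$ and Cramér rate function $I_k$. An allocation rule $\pi$ selects the population, possibly at random, on the basis of the past. Let $P_n^\pi$ be the distribution of the mean $\overline X_n$ of the first $n$ outcomes. Burnetas & Katehakis (1996) obtained large deviations bounds for $P_n^\pi$ that hold for all rules. Their lower bound is

$$\liminf_{n\to\infty}\frac1n\log P_n^\pi(O)\ \ge\ -\inf_{z\in O}J(z)\qquad\text{for all open }O\subset\Re, \tag{1.1}$$

with a function $J\ge \overline I:=\max_{1\le k\le r}I_k$.

One cannot go below $\overline I$ as long as the rules "always sample $E_k$" are admitted. Such rules are useful only to someone who knows which population is which. Call a rule *symmetric* if it is invariant under relabeling of the populations. Any rule that applies one index to all populations and breaks ties at random is symmetric. We ask for the smallest function $J_*$ that can replace $J$ in (1.1) for all symmetric rules.

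Assume that the moment generating functions are everywhere finite and that the geometric mean of the densities has positive integral. Let $I_0$ be the Cramér transform of this geometric mean, and $J_0$ the convex hull of $\min\{I_0,\overline I\}$. Theorem 2.2 shows that

$$\overline I/r\ \le\ J_*\ \le\ J_0\ \le\ \overline I ,$$

and that $J_*=J_0$ if there are at most two distinct distributions. No ordering of the two distributions is required, and $r$ is arbitrary. In this case the theorem also gives the best exponent for the probability that $\overline X_n$ falls short of a given level, over symmetric rules that may depend on $n$ and on the level (one level may be exceptional).

Theorem 3.1 shows that in exponential families $J_*=J_0$ fails whenever there are three or more distinct distributions. The exact value of $J_*$ in that case is left open. For $r=2$ and a likelihood ratio bounded above and below, Theorem 3.2 determines the least probability of *every* event concerning the outcomes, up to a factor linear in $n$.

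Allocation with two known distributions and unknown labels goes back to Feldman (1962) and Rodman (1978). For $r=2$, Chen, Lin & Zhang (2022) proved that the myopic rule maximizes expected utility under an ordering condition. These works concern the form of the optimal rule rather than the decay of the optimal probability. Chen, Feng & Zhang (2022) found, for two ordered populations, the exponent of $\sup_\pi P_n^\pi$, which concerns the upper bound. Simchi-Levi, Zheng & Zhu (2023) determined the logarithms of regret tails for unknown populations up to constant factors.

Our proofs borrow the use of geometric means of densities from hypothesis testing (cf. Chernoff (1952)). The division of the horizon into two parts in the lower bound resembles the straight line bound of Shannon, Gallager & Berlekamp (1967).

**2. PROOF OF THE BOUNDS FOR SYMMETRIC RULES.** Let $f_k$ be the density of $F_k$ with respect to a $\sigma$-finite measure $\lambda$, and let $F_0$ be the measure with density $f_0=(f_1\cdots f_r)^{1/r}$. Put $c_k(\theta)=\log\int e^{\theta x}dF_k(x)$ for $k=0,\dots,r$. Except in Theorem 3.2, we assume that

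$$c_k(\theta)<\infty\ \text{ for all }\theta\in\Re,\ k=1,\dots,r,\qquad\text{and}\qquad F_0\neq0. \tag{A}$$

Since $f_0\le\frac1r\sum_k f_k$, the mass of $F_0$ is at most one and $c_0$ is finite.

Let $A_t$ and $X_t$ be the selection and the outcome in period $t$. Put $S_t=X_1+\dots+X_t$ and $H_t=(A_1,X_1,\dots,A_t,X_t)$. A rule is a sequence of selection probabilities $\pi_t(a\mid h_{t-1})$. It is symmetric if these are unchanged when one permutation is applied to $a$ and to all selections in $h_{t-1}$.

For a permutation $\sigma$, let $Q_\sigma^\pi$ be the law of the history when $E_a$ has distribution $F_{\sigma(a)}$, and let $\overline Q^\pi=\frac1{r!}\sum_\sigma Q^\pi_\sigma$. If $\pi$ is symmetric, the law of the outcomes does not depend on $\sigma$. If $\pi$ is arbitrary, a uniform shuffle of the labels before the first period turns it into a symmetric rule, whose outcomes are distributed as under $\overline Q^\pi$. Therefore

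$$p_n(B):=\inf_{\pi\ \mathrm{symmetric}}P_n^\pi(B)=\inf_\pi \overline Q^\pi[\overline X_n\in B]=\inf_\pi\max_\sigma Q_\sigma^\pi[\overline X_n\in B]. \tag{2.1}$$

Thus $p_n$ is both the Bayes value and the minimax value of the problem with unknown labels.

For $0\le s\le1$, $k=0,\dots,r$ and $B_{z,\delta}=(z-\delta,z+\delta)$, define

$$I_k(s,x)=\sup_\theta\,(\theta x-s\,c_k(\theta)),\qquad I_k(x)=I_k(1,x), \tag{2.2}$$

$$\Psi(s,x,z_1,\dots,z_r)=I_0(s,x)+\max_{1\le k\le r}I_k(1-s,z_k-x), \tag{2.3}$$

$$K(B)=\inf\{\Psi:\ 0\le s\le 1,\ x\in\Re,\ z_1,\dots,z_r\in B\},\qquad J_0(z)=K(\{z\}), \tag{2.4}$$

$$J_*(z)=\sup_{\delta>0}\ \limsup_{n\to\infty}\Big(-\frac1n\log p_n(B_{z,\delta})\Big). \tag{2.5}$$

We have $I_k(s,x)=sI_k(x/s)$ for $s>0$, while $I_k(0,x)$ is zero at $x=0$ and infinite elsewhere. Hence $J_0$ is the largest convex function below both $I_0$ and $\overline I$. The variable $s$ will be the fraction of the horizon during which the labels remain in doubt.

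**Example 1.** Let $m$ populations be $N(\mu,1)$ and the other $r-m$ be $N(\mu-\Delta,1)$, where $\Delta>0$ and $0<m<r$. With $\rho=m/r$,

$$I_0(\mu-y)=\tfrac12\big(y-(1-\rho)\Delta\big)^2+\tfrac12\rho(1-\rho)\Delta^2 .$$

As a function of $y$, $K((-\infty,\mu-y])$ is the largest convex function below this parabola and $\frac12\max\{y,0\}^2$. Their common tangent has slope $\rho\Delta/2$. Theorem 2.2 below therefore gives

$$\lim_{n\to\infty}-\frac1n\log p_n((-\infty,\mu-y])=\begin{cases}y^2/2, & 0\le y\le \rho\Delta/2,\\ \rho\Delta y/2-\rho^2\Delta^2/8, & \rho\Delta/2\le y\le\Delta-\rho\Delta/2,\\ \rho y^2/2+(1-\rho)(y-\Delta)^2/2, & y\ge \Delta-\rho\Delta/2 .\end{cases}$$

With known labels the exponent is $y^2/2$. So ignorance of the labels leaves the exponent unchanged exactly up to $y=\rho\Delta/2$, and multiplies it by $m/r$ at $y=\Delta$.

We first check that (2.5) is the function sought in the introduction. A sequence of probabilities is called *negligible* if it decays faster than every exponential.

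**Lemma 2.1** *$J_*$ is the smallest function that can replace $J$ in (1.1) for all symmetric rules.*

**Proof.** If $B_{z,\delta}\subset O$, then $P_n^\pi(O)\ge p_n(B_{z,\delta})$. Hence (1.1) holds with $J_*$.

Conversely, let $\beta<J_*(z)$. For some $\delta>0$ and infinitely many $n$, there is a symmetric rule with $P_n^\pi(B_{z,\delta})\le e^{-n\beta}$. Choose such horizons $n_1,n_2,\dots$ so that their partial sums $N_j$ satisfy $N_{j-1}=o(n_j)$. Run the corresponding rules in succession, each ignoring the earlier blocks. This is a single symmetric rule.

Successive conditioning gives $E^\pi e^{\theta S_t}\le \exp(t\max_{k\ge1} c_k(\theta))$ for every $\theta$. Thus the event $|S_{N_{j-1}}|>\delta n_j/4$ has negligible probability. Outside this event, for large $j$, $\overline X_{N_j}\in B_{z,\delta/2}$ implies that the mean of block $j$ lies in $B_{z,\delta}$. For $O=B_{z,\delta/2}$ the left side of (1.1) is then at most $-\beta$, so every admissible function is at least $\beta$ at $z$. □

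**Theorem 2.2** *Assume (A).*

**1.** *For all open intervals $O\subset\Re$,*

$$\liminf_{n\to\infty}\frac1n\log p_n(O)\ge-K(O). \tag{2.6}$$

*Moreover, $\overline I/r\le J_*\le J_0\le\overline I$.*

**2.** *Suppose that there are at most two distinct distributions among $F_1,\dots,F_r$. Then for all closed sets $C\subset\Re$,*

$$\limsup_{n\to\infty}\frac1n\log p_n(C)\le-K(C). \tag{2.7}$$

*Moreover, $J_*=J_0$, and $\frac1n\log p_n((-\infty,z])\to-K((-\infty,z])$ for all $z$ with at most one exception.*

**Proof.** Fix $s$, $x$ and $z_1,\dots,z_r\in O$ with $\Psi<\infty$, and suppose first that $0<s<1$. Put $t=\lfloor sn\rfloor$ and $w_k=(z_k-x)/(1-s)$. Let $U$ be the open $\delta$-neighborhood of $[\min_k w_k,\max_k w_k]$. Since $[\min_k z_k,\max_k z_k]\subset O$, for small $\delta$ and large $n$ the two events

$$\overline X_t\in B_{x/s,\delta},\qquad \frac{S_n-S_t}{n-t}\in U \tag{2.8}$$

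together imply $\overline X_n\in O$.

By Lemma 2.3 below, the $\overline Q^\pi$-probability of the first event is at least its $F_0^{\otimes t}$-measure. By Cramér's theorem (cf. Dembo & Zeitouni (1993)), applied to $F_0$ after normalization, this measure is at least $\exp(-nI_0(s,x)-o(n))$.

Given $\sigma$ and $H_t$, the continuation of $\pi$ is again a rule. By Lemma 2.4, the second event has conditional probability at least $\exp(-n(1-s)\max_kI_k(w_k)-o(n))$, uniformly in $\pi$, $\sigma$ and $H_t$. Multiplying the two bounds gives $p_n(O)\ge e^{-n\Psi-o(n)}$.

If $s=0$, then $x=0$ and Lemma 2.4 alone gives this bound. If $s=1$, then $x=z_1\in O$, and Lemma 2.3 and Cramér's theorem suffice. This proves (2.6), and hence $J_*\le J_0$. The choice $s=x=0$ gives $J_0\le\overline I$.

To bound $J_*$ from below we spread the loss evenly over the populations, a familiar device (cf. Riou, Honda & Sugiyama (2022)). Fix $k\ge1$ and $\theta$, and let

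$$W_a(t)=\sum_{i\le t:\,A_i=a}(\theta X_i-c_k(\theta)).$$

Always sample a population with the smallest $W_a$. If $\sigma(a^*)=k$, then $e^{W_{a^*}(t)}$ is a martingale of mean one under $Q^\pi_\sigma$. Therefore $W=\max_{0\le t\le n}W_{a^*}(t)$ satisfies $Q_\sigma^\pi[W\ge u]\le e^{-u}$.

Just before any population $E_a$ is sampled, $W_a\le W$. Consequently

$$\theta S_n-nc_k(\theta)=\sum_aW_a(n)\le rW+r\max_{i\le n}|\theta X_i-c_k(\theta)| .$$

By (A), the last maximum exceeds $\delta n$ with negligible probability. Up to a negligible term, then,

$$p_n(B_{z,\delta})\le\exp\Big(-\frac nr\big(\theta z-c_k(\theta)-|\theta|\delta\big)+n\delta\Big).$$

Letting $\delta\to0$ and taking the supremum over $\theta$ and $k$ gives $J_*\ge\overline I/r$. This completes part 1.

We next show (2.7). After renumbering, $m$ populations have distribution $F_1$ and the other $r-m$ have distribution $F_2$, where $0<m<r$ and possibly $F_1=F_2$. With $\rho=m/r$ we have $f_0=f_1^\rho f_2^{1-\rho}$, and only the variables $z_1,z_2$ are needed in (2.4).

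Fix a real number $\beta<K(C)$. For a finite set $T\supset\{-1,1\}$, define $I_k^T$ and $\Psi^T$ by restricting the supremum in (2.2) to $T$. The sets

$$\{(s,x,z_1,z_2)\in[0,1]\times\Re\times C^2:\ \Psi^T\le\beta\}$$

are compact and decrease as $T$ grows. Their intersection is empty, because $\sup_T\Psi^T=\Psi$. Hence one of them is empty, and we fix the corresponding $T$. For each $(s,x)$ there is then a $k\in\{1,2\}$ such that

$$I_0^T(s,x)+I_k^T(1-s,z-x)>\beta\qquad\text{for all }z\in C. \tag{2.9}$$

Let $\kappa(s,x)$ be the smallest such $k$. This function is measurable, since $\{\kappa=2\}$ is the projection of a compact set.

For a horizon $n\ge2$, put

$$g_1=f_1+f_2/n,\qquad g_2=f_2+f_1/n,\qquad g_0=g_1^\rho g_2^{1-\rho}.$$

Discard the outcomes at which $f_1=f_2=0$, and give $E_a$ the score

$$\ell_a(t)=\sum_{i\le t:\,A_i=a}\log\frac{g_1(X_i)}{g_2(X_i)} .$$

Each term is at most $\log n$ in absolute value. Consider the following deterministic rule $\pi$, which proceeds in runs. The first run starts at time $0$, and each later run starts when the previous one ends. Suppose that a run starts at time $t$.

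* If $\kappa(t/n,S_t/n)=1$, choose a population with the largest score. Sample it until the first time after $t$ at which its score is at most its value at $t$.
* If $\kappa(t/n,S_t/n)=2$, choose a population with the smallest score. Sample it until the first time after $t$ at which its score is at least its value at $t$.

Let $\tau$ be the last time in $\{0,\dots,n\}$ at which a run starts, and let $k=\kappa(\tau/n,S_\tau/n)$. Lemma 2.5 below states that, for every $\sigma$,

$$\prod_{i=1}^nf_{\sigma(A_i)}(X_i)\le n^m\prod_{i\le\tau}g_0(X_i)\prod_{\tau<i\le n}g_k(X_i). \tag{2.10}$$

Since $\pi$ is deterministic, the left side is the density of the outcomes under $Q^\pi_\sigma$. If $\overline X_n\in C$, then by (2.9) there are $\theta,\theta'\in T$ with

$$\theta S_\tau-\tau c_0(\theta)+\theta'(S_n-S_\tau)-(n-\tau)c_k(\theta')>n\beta .$$

On this event the density is therefore at most

$$n^me^{-n\beta}\sum_{t=0}^n\sum_{j=1}^2\sum_{\theta,\theta'\in T}\ \prod_{i\le t}g_0(x_i)e^{\theta x_i-c_0(\theta)}\prod_{t<i\le n}g_j(x_i)e^{\theta'x_i-c_j(\theta')} .$$

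This expression no longer involves the rule. Integrating it gives

$$Q^\pi_\sigma[\overline X_n\in C]\le 2(n+1)|T|^2\,n^m\,d_n^{\,n}\,e^{-n\beta},\qquad d_n=\max_{j\in\{0,1,2\},\ \theta\in T}\int g_j(x)e^{\theta x-c_j(\theta)}d\lambda(x).$$

Now $g_j\to f_j$ and $g_j\le f_1+f_2$, so $d_n\to1$ by dominated convergence. Letting $\beta\uparrow K(C)$ proves (2.7).

The function $\Psi=\sup_T\Psi^T$ has compact level sets. Hence $K([z-\delta,z+\delta])\uparrow J_0(z)$ as $\delta\downarrow0$, and (2.7) gives $J_*\ge J_0$.

Finally, $\Psi$ is jointly convex, so $z\mapsto K((-\infty,z])$ is convex and nonincreasing. As a function into $[0,\infty]$ it has at most one discontinuity. At every other $z$ we have $K((-\infty,z))=K((-\infty,z])$, and the bounds (2.6) and (2.7) agree. □

**Lemma 2.3** *For every rule $\pi$ and every Borel set $B\subset\Re^t$, $\ \overline Q^\pi[(X_1,\dots,X_t)\in B]\ge F_0^{\otimes t}(B)$.*

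**Proof.** Under $Q^\pi_\sigma$ the history has density $\Pi(h_t)\prod_{i\le t}f_{\sigma(a_i)}(x_i)$, where $\Pi(h_t)=\prod_{i\le t}\pi_i(a_i\mid h_{i-1})$. For each $a$, the geometric mean of $f_{\sigma(a)}$ over all $\sigma$ is $f_0$. By the inequality of the arithmetic and geometric means, the density under $\overline Q^\pi$ is at least $\Pi(h_t)\prod_{i\le t}f_0(x_i)$. For fixed outcomes, the sum of $\Pi(h_t)$ over $a_1,\dots,a_t$ is one. □

**Lemma 2.4** *Let $U$ be an open interval containing $w_1,\dots,w_r$. Then*

$$\liminf_{n\to\infty}\frac1n\log\inf_{\pi,\sigma}Q^\pi_\sigma[\overline X_n\in U]\ge-\max_{1\le k\le r}I_k(w_k).$$

**Proof.** We use the change of measure of Burnetas & Katehakis (1996), estimating its cost by the relative entropy $D$. For probability measures $Q,\tilde Q$ and an event $G$ with $\tilde Q(G)>0$, the data processing inequality gives

$$\log Q(G)\ge-\frac{D(\tilde Q\|Q)+\log2}{\tilde Q(G)} . \tag{2.11}$$

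We may assume that every $I_k(w_k)$ is finite. Then there is a distribution $\tilde F_k$ with mean $w_k$, finite variance and $D(\tilde F_k\|F_k)=I_k(w_k)$. If $w_k$ is interior to the convex hull of the support of $F_k$, take the exponential tilt. Otherwise $w_k$ is an endpoint carrying an atom of mass $e^{-I_k(w_k)}$, and we take the point mass there.

Let $\tilde Q$ be the law of $H_n$ under $\pi$ when $E_a$ has distribution $\tilde F_{\sigma(a)}$. By the chain rule, $D(\tilde Q\|Q^\pi_\sigma)\le n\max_kI_k(w_k)$. Under $\tilde Q$, $S_n-\sum_{t\le n}w_{\sigma(A_t)}$ is a martingale with variance $O(n)$. Hence $\tilde Q[\overline X_n\in U]\to1$, uniformly in $\pi$ and $\sigma$. Now apply (2.11). □

**Lemma 2.5** *The rule constructed in the proof of (2.7) satisfies (2.10).*

**Proof.** We first show that whenever a run starts, any two scores differ by at most $\log n$. This holds at time $0$. Suppose that it holds at the start of a run with $\kappa=1$, and let $u$ be the largest score at that time. The scores of the unsampled populations remain in $[u-\log n,u]$. The score of the sampled population is at least $u$ before the last step of the run and at most $u$ after it, so it ends in the same interval. The case $\kappa=2$ is the mirror image.

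Let $Z$ be the set of the $m$ populations to which $\sigma$ assigns the first distribution. At time $\tau$ each score exceeds the average score by at most $\log n$, so

$$\sum_{a\in Z}\ell_a(\tau)\le\rho\sum_{a=1}^r\ell_a(\tau)+m\log n.$$

Since $f_1\le g_1$ and $f_2\le g_2$, it follows that

$$\prod_{i\le\tau}f_{\sigma(A_i)}(X_i)\le e^{\sum_{a\in Z}\ell_a(\tau)}\prod_{i\le\tau}g_2(X_i)\le n^m\prod_{i\le\tau}g_0(X_i).$$

In periods $\tau+1,\dots,n$ a single population is sampled. The remaining factor of the likelihood is therefore at most $\max_{j=1,2}\prod_{\tau<i\le n}g_j(X_i)$. The run has not ended, so this maximum is attained at $j=k$. □

**3. EXPONENTIAL FAMILIES AND THE CASE OF TWO POPULATIONS.** The next theorem covers normal populations with a common variance, as well as Bernoulli and Poisson populations. It shows that the restriction in part 2 of Theorem 2.2 cannot be removed.

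**Theorem 3.1** *Let $f_k(x)=e^{\eta_kx-b(\eta_k)}$, where $\lambda$ is a nondegenerate probability measure with everywhere finite cumulant generating function $b$. Let $z$ be interior to the convex hull of the support of $\lambda$. Then*

$$J_*(z)\le J_0(z)=\frac1r\sum_{k=1}^rI_k(z),$$

*and $J_*(z)=J_0(z)$ if and only if the $\eta_k$ take at most two distinct values.*

In particular, if $r-1$ of the populations have mean $z$, then $J_*(z)=\overline I(z)/r$. The factor $r$ in $\overline I/r\le J_*$ is thus attained.

**Proof.** Let $b^*$ be the Legendre–Fenchel transform of $b$. Let $\bar\eta$ and $\bar b$ be the averages of the $\eta_k$ and of the $b(\eta_k)$. Then $I_k(y)=b^*(y)-\eta_ky+b(\eta_k)$ and $f_0(x)=e^{\bar\eta x-\bar b}$. Hence $I_0=\frac1r\sum_kI_k\le\overline I$, and so $J_0=I_0$. By Theorem 2.2, it remains to prove strict inequality when at least three of the $\eta_k$ are distinct.

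Replace $\lambda$ by the member of the family with mean $z$, and subtract $z$ from all outcomes. Then $z=0$, $\lambda$ has mean zero and $J_0(0)=\bar b$. We show that an imbalance of order $\varepsilon$ between the populations can be forced at a cost of order $\varepsilon^2$, while it raises the normalized log-likelihood of some labeling by order $\varepsilon$.

Let $u_k=(\eta_k,-b(\eta_k))$. For vectors $w_1,\dots,w_r\in\Re^2$ with sum zero, the numbers $\sum_a\langle u_{\sigma(a)},w_a\rangle$ have average zero over $\sigma$. If their maximum is zero, they all vanish. Comparing permutations that differ by a transposition then gives $\langle u_j-u_k,w_a-w_{a'}\rangle=0$ for all $j,k,a,a'$. Since $b$ is strictly convex, the differences $u_j-u_k$ span $\Re^2$, so every $w_a$ is zero. By compactness and homogeneity, there is a $\gamma>0$ such that

$$\max_\sigma\sum_a\langle u_{\sigma(a)},w_a\rangle\ge\gamma\max_a\|w_a\|_\infty\qquad\text{whenever }\sum_aw_a=0. \tag{3.1}$$

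Let $nv_a$ be the pair consisting of the sum and the number of the outcomes drawn from $E_a$ up to time $n$. The average of the $v_a$ is $\bar v=(\overline X_n/r,1/r)$. Let $Q$ be the law of $H_n$ under a rule $\pi$ when all populations have distribution $\lambda$. Then $dQ_\sigma^\pi/dQ=\exp(n\sum_a\langle u_{\sigma(a)},v_a\rangle)$, and (3.1) gives

$$\frac{d\overline Q^\pi}{dQ}\ge\frac1{r!}\exp\Big(n\big[\bar\eta\overline X_n-\bar b+\gamma\max_a\|v_a-\bar v\|_\infty\big]\Big). \tag{3.2}$$

Fix a small $\varepsilon\in(0,1)$ and put $t=n-\lfloor n/(3r)\rfloor$. Define a law $\tilde Q$ by running $\pi$ with outcomes drawn from members of the family, as follows.

* In the first $t$ periods, $E_1$ has mean $\varepsilon$, $E_2$ has mean $-\varepsilon$, and the other populations have mean zero. Let $t_1$ and $t_2$ be the numbers of samples from $E_1$ and $E_2$ in these periods.
* In the remaining periods, every population has mean $y=-\varepsilon(t_1-t_2)/(n-t)$.

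For large $n$ we have $|y|\le4r\varepsilon$. The member with mean $y$ has relative entropy $b^*(y)=O(y^2)$ with respect to $\lambda$. Hence $D(\tilde Q\|Q)\le nL\varepsilon^2$, where $L$ does not depend on $\pi$, $n$ or $\varepsilon$.

Let $G$ be the event that, for each population, the sum of its outcomes is within $n^{2/3}$ of the sum of their conditional means under $\tilde Q$. By Chebyshev's inequality for martingales, $\tilde Q(G)\to1$ uniformly in $\pi$. The conditional means add up to zero, so $\overline X_n=o(1)$ on $G$. Consider two cases on $G$.

<u>Case 1.</u> $t_a<n/(3r)$ for $a=1$ or $a=2$. Then $E_a$ is sampled at most $2n/(3r)$ times in all, and $\|v_a-\bar v\|_\infty\ge1/(3r)$.

<u>Case 2.</u> $t_1,t_2\ge n/(3r)$. If $y\ge0$, the first coordinate of $v_1$ is at least $\varepsilon/(3r)-o(1)$. If $y\le0$, the first coordinate of $v_2$ is at most $-\varepsilon/(3r)+o(1)$.

In both cases $\max_a\|v_a-\bar v\|_\infty\ge\varepsilon/(3r)-o(1)$. Integrate (3.2) over $G$ and bound $Q(G)$ by (2.11). This yields

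$$J_*(0)\le\bar b-\frac{\gamma\varepsilon}{3r}+L\varepsilon^2,$$

which is less than $\bar b$ for small $\varepsilon$. □

When $r=2$, the decomposition behind (2.4) extends to arbitrary losses and finite horizons. Let $\phi:\Re^n\to[0,\infty)$ be bounded and measurable. Put $V_n=\phi$ and, for $0\le t<n$,

$$V_t^k(x_1,\dots,x_t)=\int V_{t+1}(x_1,\dots,x_t,x)\,dF_k(x),\qquad V_t=\min\{V_t^1,V_t^2\}.$$

Thus $V_t$ is the least expected loss from time $t$ on when the labels are known. Let $\Gamma_t=\int V_t\,dF_0^{\otimes t}$, with $\Gamma_0=V_0$. Let $R$ be the infimum of $E^\pi\phi(X_1,\dots,X_n)$ over symmetric rules.

**Theorem 3.2** *Let $r=2$, and let $F_1,F_2$ be arbitrary distributions. Then*

$$\max_{0\le t\le n}\Gamma_t\ \le\ R\ \le\ \Gamma_0+\frac12\sum_{t=0}^{n-1}\int|V_t^1-V_t^2|\,dF_0^{\otimes t}. \tag{3.3}$$

*If $f_1\le Mf_2$ and $f_2\le Mf_1$ for a constant $M$, then*

$$\max_{0\le t\le n}\Gamma_t\ \le\ R\ \le\ \Big(1+\frac{n(M-1)}2\Big)\max_{0\le t\le n}\Gamma_t . \tag{3.4}$$

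**Proof.** As in (2.1), $R=\inf_\pi\int\phi\,d\overline Q^\pi$. Under $Q_\sigma^\pi$, the conditional mean of $V_{t+1}$ given $H_t$ and $A_{t+1}$ is $V_t^{\sigma(A_{t+1})}\ge V_t$. Therefore $\int\phi\,d\overline Q^\pi\ge\int V_t\,d\overline Q^\pi\ge\Gamma_t$. The last step uses Lemma 2.3, whose proof does not need (A).

For the upper bound, let $L_\sigma=\prod_{i\le t}f_{\sigma(A_i)}(X_i)$. At time $t$, choose a labeling $\hat\sigma$ that maximizes $L_\sigma$, and sample a population $E_a$ that minimizes $V_t^{\hat\sigma(a)}$. Break ties deterministically. Under $Q^\pi_\sigma$, the conditional mean of $V_{t+1}-V_t$ is zero if $\hat\sigma=\sigma$, and is $|V_t^1-V_t^2|$ otherwise. Hence

$$\int(V_{t+1}-V_t)\,d\overline Q^\pi=\frac12\int|V_t^1-V_t^2|\,\min_\sigma L_\sigma\,d\lambda^{\otimes t}.$$

The smaller of the two likelihoods is at most their geometric mean, which is $\prod_{i\le t}f_0(x_i)$. Summing over $t$ gives (3.3). Under the additional hypothesis $|V_t^1-V_t^2|\le(M-1)V_t$, and (3.4) follows. □
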